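# Near-Optimal Regret for Cooperative Adversarial Linear Bandits on Every Network and at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that face the same bandit problem can learn faster by sharing observations, but on a network these observations arrive late. We study cooperative adversarial linear bandits with $K$ actions in dimension $m$, on a directed network of $N$ agents with arbitrary edge delays. Let $n_v(t)$ be the number of agents whose messages reach agent $v$ within $t$ rounds. We show that, against an oblivious adversary, the minimax regret of $v$ over $T$ rounds is
$$\sqrt T+\max_{t\le T}\min\Big\{t,\sqrt{mt/n_v(t)}\Big\}$$
up to factors polylogarithmic in $K$, $N$ and $T$. This holds for every action set, network and horizon, and one algorithm attains it for all agents at once. On any connected graph with unit delays, every agent therefore achieves the centralized rate $\sqrt{(1+m/N)T}$ as soon as $T\ge m$.

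## 1 Introduction

Many learning systems consist of several agents that solve the same problem in different places, such as ad servers or sensors. Each agent sees the result of its own action at once, and hears from the others only after their messages have crossed the network. Listening to a larger part of the network gives more data, but older data.

Cesa-Bianchi, Gentile, Mansour and Minora [8] formalized this trade-off for adversarial multi-armed bandits (MAB). They bounded the regret averaged over agents, and asked whether their bound is optimal. They also conjectured that each agent $v$ can achieve regret of order $\sqrt{(r+K/n_v(r))T\ln K}$ by listening up to distance $r$. Bar-On and Mansour [3] proved this for $r=1$ and $T\ge K^2\ln K$. Yi and Vojnović [20] allowed longer edge delays. They asked for the optimal joint dependence on the delay and the number of arms, and for the effect of unequal delays. Ito et al. [11] extended the model to linear bandits.

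We determine the individual minimax regret up to logarithmic factors, when the network is known and agents may forward what they hear. The answer is
$$\rho_v=\max\Big\{\sqrt T,\ \max_{t\in\{1,\dots,T\}}\min\big\{t,\sqrt{mt/n_v(t)}\big\}\Big\},\tag{1}$$
where MAB is the case $m=K$. Splitting the maximum at $t=r$ gives $\rho_v\le\sqrt{(r+1+m/n_v(r))T}$ for every $r$. So the conjectured bound holds up to logarithms, but it can be loose by a polynomial factor (Table 1).

The result needs no burn-in period. For example, take $K$ arms, a path of $K$ agents and $T=K$ rounds. An isolated agent suffers linear regret, and a message needs the whole game to cross the network. Every agent can still guarantee regret $\widetilde O(\sqrt K)$.

**Table 1.** Bounds for cooperative adversarial MAB with unit edge delays, ignoring logarithms. Here $\alpha_r$ is the independence number of the $r$-th power of the graph. The last two rows hold for every finite linear action set and for arbitrary delays.

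| Algorithm | Regret | For each agent | Path, $N=K\le T$ |
|---|---|---|---|
| Exp3-Coop [8] | $\sqrt{(r+1+K\alpha_r/N)T}$ | no | $K^{1/4}\sqrt T$ |
| Center-based Exp3 [3] | $\sqrt{(1+K/n_v(1))T}$ | yes | $\sqrt{KT}$ |
| **Coop-Prod** (Theorem 4.1) | $\rho_v$ | yes | $\sqrt T$ |
| **Lower bound** (Theorem 5.1) | $\rho_v$ | yes | $\sqrt T$ |

Section 3 builds an exploration scheme that remains cheap as actions are discarded, and shows that every agent hears enough of it. Section 4 presents the algorithm, Coop-Prod. Each agent reproduces, in expectation, the weights of a full-information learner, and uses its own immediate feedback to pay for the data that are still in transit. Section 5 gives the matching lower bound. Complete proofs are in the appendix.

### 1.1 Additional Related Work

**Cooperative bandits.** The adversarial problem on a complete graph goes back to [2], and the centralized rate appears in [17]. For stochastic losses, the network can be confined to additive terms [15, 4]. If agents have different losses and compete on their average, a network-dependent multiple of $\sqrt T$ is unavoidable [16].

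**Delayed feedback.** When all feedback is delayed by $d$ rounds, adversarial regret grows like $\sqrt{dT}$ [19, 8, 21]. The lower bounds stated in [20] do not apply to our model. Their protocol does not forward observations, and their $\sqrt{dT\log K}$ term comes from comparison with a learner whose own feedback is also delayed.

**Techniques.** We use the Prod update [9], action-dependent learning rates [6], and continued exploration of discarded actions at a decaying rate [7]. Paying for stale decisions with gains made inside a block is related to [13], and gaining a variance term from two sampled actions is related to [5]. We weight each observation by quantities that are fixed only later but are independent of it. The same principle underlies the delay-adapted estimator of Jin et al. [12].

## 2 Preliminaries

The action set $\mathcal A\subset\mathbb R^m$ has $K$ elements and spans $\mathbb R^m$, with $m\ge2$. An oblivious adversary fixes $\theta_1,\dots,\theta_T$, with $T\ge2$, such that $\ell_t(a)=\langle a,\theta_t\rangle\in[-1,1]$ for all $a\in\mathcal A$. In MAB, $\mathcal A$ is the standard basis.

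**Interaction.** In round $t$ each agent $v$ plays $a^v_t\in\mathcal A$ and observes $\ell_t(a_t^v)$. Whatever $u$ knows at the end of round $s$ is available to $v$ at the end of round $s+d(u,v)$. The delays $d(u,v)\in\{0,1,\dots,\infty\}$ satisfy $d(v,v)=0$ and the triangle inequality, as shortest-path delays do. They need not be symmetric. We write $B_v(r)=\{u:d(u,v)\le r\}$ and $n_v(r)=|B_v(r)|$.

**Regret.** Let $L_t=\sum_{s\le t}\ell_s$ and $L^\star=\min_aL_T(a)$. The regret of $v$ is $R_v=\mathbb E\sum_t\ell_t(a^v_t)-L^\star$.

**Additional notation.** All agents use
$$\iota=\ln(100KNT),\quad J=\lceil\log_2T\rceil,\quad \varepsilon=\tfrac1{100},\quad\beta=e^{-10\iota},\quad\alpha=\frac1{20000\,\iota^6},\quad\Gamma=\frac{C_1\iota^2}{\alpha},$$
where $C_1$ is a sufficiently large absolute constant. Note that $J+1\le2\iota$. Let $\bar\rho_v=2^{j_v}$ be $\rho_v$ rounded up to a power of two, so $j_v\le J$. Agent $v$ has block length and base temperature
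$$b_v=2(J+1)\bar\rho_v,\qquad\tau_v=\Gamma\bar\rho_v .$$
For a weight vector, the capital letter denotes its total, as in $W=\sum_aw(a)$. Empty sums are $0$ and empty products are $1$. The notation $\widetilde O$ hides powers of $\iota$.

**Assumptions.** Agents know $T$ and the network, and messages have unrestricted size. For the upper bound we assume $\ell_t(a)\in[0,1]$. This loses only a constant factor: replace $a$ by $(a,1)$ and $\ell_t$ by $(1+\ell_t)/2$, and work in the span of the new actions.

## 3 Exploration with Monotone Designs

Each agent explores a shrinking set of actions. Recomputing an optimal design after every deletion is too expensive, because the adversary can profit each time exploration mass moves. We therefore use designs whose mass on an action only grows until that action is deleted.

Let $\Sigma_0=\frac1K\sum_aaa^\top$ and $\lambda=\beta^2/(2m)$, and put $\Sigma(x)=\lambda\Sigma_0+\sum_ax(a)aa^\top$. For a nonempty $S\subseteq\mathcal A$, let $x_S$ be the distribution on $S$ that maximizes
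$$F(x)=\frac\iota m\ln\det\Sigma(x)-\sum_ax(a)\ln x(a),$$
and let $x_\emptyset=0$. The *monotone design* of a sequence $S_1\supseteq S_2\supseteq\cdots$ is
$$y_k(a)=\mathbb I\{a\in S_k\}\max_{i\le k}x_{S_i}(a).$$

**Lemma 3.1.** Every $a\in S_k$ satisfies $a^\top\Sigma(y_k)^{-1}a\le2m$. Moreover, $\sum_a\max_ky_k(a)\le100\iota^4$.

**Levels and reports.** Agent $u$ keeps one shrinking set for each level $j\in\{0,\dots,J\}$. Let $S$ be its level-$j$ set in round $s$, and let $y$ be the monotone design of that set. The agent *explores $a$ at level $j$* with probability $\omega^u_jy(a)$, where
$$\omega_j^u=\alpha\min\{1,\bar\rho_u/2^j\}.$$
By Lemma 3.1, its total exploration probability is at most $1/(100\iota)$. It sends the report
$$Y^{u,j}_s(a)=\mathbb I\{u\text{ explores at level }j\text{ in round }s\}\ \mathbb I\{a\in S\}\ a^\top\Sigma(y)^{-1}a^u_s\ \ell_s(a^u_s).$$

An agent with small $\rho_u$ can afford little exploration. The next lemma shows that this never leaves another agent short of data.

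**Lemma 3.2.** If $b_v\le r\le T$, then $\sum_{u\in B_v(r)}\min\{\bar\rho_u,\bar\rho_v\}\ge mr/b_v$.

**Two estimators.** In each round, agent $u$ tosses a private fair coin $\xi^u_s$ and sends it with its report. The round is a *pilot* round for $u$ if $\xi^u_s=0$, and a *main* round otherwise.

Agent $v$ divides time into $M=\lceil T/b\rceil$ blocks of length $b=b_v$. At the start of block $k$ it uses the rounds $s\le(k-2)b$. For each such round it has heard from every agent in $U=B_v((k-1)b-s)$, and it forms
$$\tilde\ell^{\,j}_{k,s}=\frac{2\sum_{u\in U}(1-\xi^u_s)Y_s^{u,j}}{\sum_{u\in U}\omega^u_j},\qquad
\hat\ell^{\,j}_{k,s}=2\xi_s^v\,\frac{\sum_{u\in U}\xi^u_sY_s^{u,j}}{\sum_{u\in U}\xi^u_s\omega^u_j}.\tag{2}$$
The second estimator is $0$ when $\xi^v_s=0$. Both are recomputed in every block, so old rounds are estimated from ever larger balls.

## 4 Coop-Prod with Action-dependent Temperatures

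The algorithm combines three ideas.

First, each action has its own temperature $\sigma(a)$, and weight about $\exp(2-(L(a)-\mu)/\sigma(a))$. The offset $\mu$ keeps the total weight close to one. An action that falls far behind is explored less, so its cumulative loss will never again be known precisely. We raise its temperature to match the error. This costs almost nothing, because its weight is negligible at that moment.

Second, accurate weights are not enough, since a systematic error of one percent could cause linear regret. Pilot rounds therefore determine all temperatures, offsets and exploration rates. Given these, the main-round reports are independent, and a product of their estimates is almost exactly unbiased. We never normalize these products. Any missing or excess mass is assigned to the pilot distribution.

Third, the weights are a block out of date. This costs a multiple of the variance, across actions, of the loss of a block. The agent recovers that cost by drawing two actions per block and leaning toward the one that is doing better.

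---

**Algorithm 1: Coop-Prod, for agent $v$** (with $b=b_v$ and $\tau=\tau_v$)

**Initialize** $\mu_1=-\tau(2+\ln K)$, $\Lambda_0=0$, $j_1(a)=j_v$ for all $a$, and $S^j=\mathcal A$ for all $j$.

**For** blocks $k=1,\dots,M$:

1. *Pilot weights.* Set $\sigma_k(a)=\Gamma2^{j_k(a)}$ and
$$\tilde h_k(a)=\sum_{s\le(k-2)b}\tilde\ell^{\,j_k(a)}_{k,s}(a)-\mu_k,\qquad\tilde w_k(a)=e^{2-\tilde h_k(a)/\sigma_k(a)},\qquad q_k=\tilde w_k/\tilde W_k.$$

2. *Exploration.* Delete from $S^j$ every $a$ with $\tilde h_k(a)>2\min_{a'}\tilde h_k(a')+64\iota\Gamma2^j$. Let $y_k^j$ be the monotone design of $S^j$. Set $z_k^j=\omega^v_jy^j_k$, $z_k=\sum_jz^j_k$ and $X_k=\sum_az_k(a)$.

3. *Main weights.* Set
$$\hat w_k(a)=e^{2+\mu_k/\sigma_k(a)}\prod_{s\le(k-2)b}\Big(1-\hat\ell^{\,j_k(a)}_{k,s}(a)/\sigma_k(a)\Big).$$
If $|\hat w_k(a)-q_k(a)|\le q_k(a)/5$ for all $a$, set $\bar w_k=\hat w_k$. Otherwise set $\bar w_k=q_k$.

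4. *Play.* Draw $P,P'$ independently from $q_k$, and set $\Lambda=\Lambda'=0$. In each round $t$ of the block, toss $\xi^v_t$ and explore $a$ at level $j$ with probability $z^j_k(a)$. Divide the remaining probability $1-X_k$ as follows.
   - In a main round, play $a$ with probability $2\bar w_k(a)+(1-X_k-2\bar W_k)q_k(a)$.
   - In a pilot round, let $p=\frac{1-X_k}2-\frac{\Lambda-\Lambda'}{64b}$ and $p'=1-X_k-p$. With probability $p$, play $P$ and add $2\ell_t(P)/p$ to $\Lambda$. With probability $p'$, play $P'$ and add $2\ell_t(P')/p'$ to $\Lambda'$.

   Let $\Lambda_k$ be the final value of $\Lambda$.

5. *Offset.* Set $c_k=-8b$ if $\ln\tilde W_k>5\varepsilon$, $c_k=8b$ if $\ln\tilde W_k<-5\varepsilon$, and $c_k=0$ otherwise. Set $\mu_{k+1}=\mu_k+\Lambda_{k-1}+c_k$.

6. *Promotion.* Set $j_{k+1}(a)=j_k(a)+1$ if $\tilde h_k(a)\ge30\iota\sigma_k(a)$ and $j_k(a)<J$. Otherwise set $j_{k+1}(a)=j_k(a)$.

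---

Step 4 is well defined. The main-round probabilities are at least $(1/5-X_k)q_k(a)\ge0$. By induction within the block, $\Lambda,\Lambda'\in[0,8b]$ and $p,p'\ge1/4$.

**Theorem 4.1.** If all agents run Coop-Prod, then every agent $v$ has regret $R_v=O(\iota^9\rho_v)$.

*Proof sketch.* We compare the agent with ideal weights $w_k$, in which the true losses of its main rounds replace the estimates. With high probability, the pilot weights of all agents stay within a constant factor of their ideal weights.

The loss of a block then splits into a potential increment, a bias term, a stability term and a drift term, less the gain from the pair $(P,P')$. The bias is negligible by conditional independence. Stability and drift are paid for by the pair and by the corrections $c_k$. The potential increments sum to at most $L^\star+O(\iota\tau_v)$. Appendix A gives the full proof. ∎

## 5 Lower Bound

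The following bound holds even if all other agents act only to help $v$. Its proof, in Appendix B, is a change-of-measure argument in the style of [1, 18].

**Theorem 5.1.** For every action set, network, horizon, agent $v$ and algorithm, some loss sequence gives $R_v\ge\rho_v/(800\sqrt\iota)$.

**Corollary 5.2.**

(a) On a connected undirected graph with edge delays at most $d$, where $d\ge1$, all agents can achieve regret $\widetilde O(\sqrt{(1+m/N)T}+\sqrt{md})$. For $T\ge md$, this matches the minimax rate with instantaneous communication.

(b) Suppose a single learner sees its own loss at once and the whole vector $\theta_t$ after $d\le T$ rounds. Its minimax regret is $\widetilde\Theta(\sqrt T+\min\{d,\sqrt{md}\})$.

*Proof.* For (a), substitute $n_v(t)\ge\min\{N,t/d\}$ in (1), and compare with the case $n_v\equiv N$.

For (b), add $m$ helpers that reach the learner with delay $d$, reach each other instantly, and never hear from the learner. The learner can simulate the helpers from its delayed feedback. Conversely, the helpers can supply that feedback by playing a basis. The two problems are thus equivalent, and (1) gives the rate. ∎

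## 6 Conclusions and Future Work

Up to logarithms, the optimal regret of an agent depends on the action set only through its dimension, and on the network only through the sizes of the balls around that agent. All agents can achieve their optimal rates together.

We did not optimize the factor $\iota^9$, and it makes the bound weak when $K$ is exponential in $m$. A sharp result for such action sets at every horizon remains open. Our proof also uses an oblivious adversary and a known network, and it bounds regret only in expectation.

# Appendix

## A Coop-Prod

Except in the final regret bound, constants hidden in $O(\cdot)$ do not depend on $C_1$. We often use $\tau\ge C_1b$, $\tau\ge\Gamma\sqrt T$ and $b\ge\sqrt T$.

We use Freedman's inequality [10] in the following form. Suppose martingale differences are bounded by $R$ and their conditional variances sum to at most $R^2$. Then for $x\ge1$, their sum has absolute value $O(Rx)$ with probability at least $1-2e^{-x}$.

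Let $\mathcal P$ be the $\sigma$-field generated by the coins, pairs and pilot-round draws of all agents over the whole game. Main-round draws affect only $\hat w$, $\bar w$ and the non-exploratory actions of main rounds. Hence all sets, designs, temperatures, offsets and distributions $q_k$ are $\mathcal P$-measurable. **Given $\mathcal P$, the main-round reports are independent across agents and rounds.**

Fix an agent $v$ and write $\xi_s=\xi_s^v$. Define its *heights* and *ideal weights* by
$$h_k(a)=L_{(k-2)b}(a)-\mu_k,\qquad w_k(a)=e^{2+\mu_k/\sigma_k(a)}\prod_{s\le(k-2)b}\big(1-2\xi_s\ell_s(a)/\sigma_k(a)\big).$$
Let $w_k^+(a)$ be the formula for $w_{k+1}(a)$ with $\sigma_k(a)$ in place of $\sigma_{k+1}(a)$. The two agree unless $a$ is promoted in block $k$.

Let $D_k$ and $D_k^\xi$ be the sums of $\ell_s$ and $2\xi_s\ell_s$ over block $k$, with $D_0=D_0^\xi=0$. Put
$$\nu_k=\mu_{k+2}-\mu_{k+1}=\Lambda_k+c_{k+1}\in[-8b,16b].$$
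Then
$$h_{k+2}(a)-h_{k+1}(a)=D_k(a)-\nu_k\in[-16b,9b].\tag{3}$$
Since $-x-x^2\le\ln(1-x)\le-x$ on $[0,1/2]$, we can write
$$w^+_{k+1}(a)=w_{k+1}(a)\,e^{\zeta_k(a)/\sigma_{k+1}(a)},\qquad -1\le\zeta_k(a)-\big(\nu_k-D^\xi_k(a)\big)\le0.\tag{4}$$
In particular $|\zeta_k(a)|\le16b$. Initially $w_1=\tilde w_1\equiv1/K$, so $c_1=\nu_0=0$ and $\zeta_0=0$.

### A.1 The good event

**Lemma A.1.** Condition on the rounds before $s$ and on $\xi^u_s$, or, in a main round of $u$, on $\mathcal P$. Then $Y=Y_s^{u,j}(a)$ satisfies $|Y|\le2m$ and $\mathbb EY^2\le2m\omega^u_j$. If $a$ is in the level-$j$ set of $u$, then also $|\mathbb EY-\omega_j^u\ell_s(a)|\le\omega^u_j\beta$.

*Proof.* If $a$ is not in the set, then $Y=0$. Otherwise write $\Sigma=\Sigma(y)$. The first bound follows from Lemma 3.1 and Cauchy–Schwarz. The second follows from $\sum_{a'}y(a')(a^\top\Sigma^{-1}a')^2\le a^\top\Sigma^{-1}a$. Finally, $\mathbb EY=\omega^u_j\,a^\top\Sigma^{-1}(\Sigma-\lambda\Sigma_0)\theta_s$, and
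$$|a^\top\Sigma^{-1}\lambda\Sigma_0\theta_s|\le\sqrt{2m}\sqrt{\lambda\,\theta_s^\top\Sigma_0\theta_s}\le\beta.\qquad∎$$

For a round $s$ and a radius $r\in[b,T]$, consider the condition
$$\xi_s^v=1\ \Longrightarrow\ \sum_{u\in B_v(r)}\xi^u_s\min\{\bar\rho_u,\bar\rho_v\}\ge\frac{mr}{240\,\iota b}.\tag{5}$$

**Lemma A.2.** Let $j\ge j_v$ and $H_j=\iota2^j/\alpha$. Expand $\sum_{s\le(k-2)b}\tilde\ell^{\,j}_{k,s}(a)$ into terms indexed by $(s,u)$. Each term is $O(H_j)$ in absolute value, and their conditional second moments sum to $O(H_j^2)$. The same holds for $\hat\ell$ given $\mathcal P$, provided (5) holds for these rounds.

*Proof.* The radius $r=(k-1)b-s$ lies in $[b,T]$, and $\omega_j^u\ge\alpha2^{-j}\min\{\bar\rho_u,\bar\rho_v\}$. By Lemma 3.2 or (5), the relevant denominator $\Omega$ in (2) is at least $mr/(240\,bH_j)$.

By Lemma A.1, each term is at most $4m/\Omega=O(H_j)$. The second moments for round $s$ sum to at most $8m/\Omega=O(H_jb/r)$. Summing over $r$ gives $O(H_jb\iota)$, and $b\iota\le4\iota^22^j\le H_j$. ∎

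The *good event* $\mathbb G\in\mathcal P$ is that the following hold for all agents $v$ and actions $a$.

- **(G1)** For all $k$ and $j\ge j_v$, the sum $\sum_{s\le(k-2)b}\tilde\ell^{\,j}_{k,s}(a)$ is within $\varepsilon\Gamma2^j/2$ of the sum of the means of its terms, each conditioned on earlier rounds.
- **(G2)** For all $t$, $\big|\sum_{s\le t}(2\xi^v_s-1)\ell_s(a)\big|\le\varepsilon\tau_v/2$.
- **(G3)** Condition (5) holds for all $s$ and $r$.

**Lemma A.3.** $\Pr[\mathbb G]\ge1-\beta$.

*Proof.* Each item consists of at most $e^{2\iota}$ statements, so it suffices that each statement fails with probability at most $2e^{-15\iota}$. For (G1), use Freedman's inequality, Lemma A.2 and $\Gamma2^j=C_1\iota H_j$. For (G2), use Hoeffding's inequality.

For (G3), divide the weights $\min\{\bar\rho_u,\bar\rho_v\}$ by $\bar\rho_v$, so that they lie in $[0,1]$, and call their total $Z$. By Lemma 3.2, it suffices that the agents with $\xi^u_s=1$ have weight at least $Z/(240\iota)$. If $Z\le240\iota$, agent $v$ alone has this weight. Otherwise, by Chernoff's bound, their weight is at least $Z/4$ except with probability $e^{-Z/16}\le e^{-15\iota}$. ∎

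Call block $k$ of agent $v$ *regular* if the following hold for all $a$.

- **(R1)** In every round $s\le(k-2)b$, condition (5) holds for all $r$, and $a$ belongs to the level-$j_k(a)$ set of every agent.
- **(R2)** $|\tilde h_k(a)-h_k(a)|\le\varepsilon\sigma_k(a)$ and $|\ln w_k(a)-2+h_k(a)/\sigma_k(a)|\le\varepsilon$.
- **(R3)** If $a$ was promoted in block $k-1$, then $w_k(a)\le\beta$ and $w_{k-1}^+(a)\le\beta$.
- **(R4)** $|\ln W_k|\le7.5\varepsilon+2K\beta k$. In particular, $|\ln W_k|\le8\varepsilon$.
- **(R5)** $\sigma_k(a)\le h_k(a)\le31\iota\sigma_k(a)$.

In a regular block it follows that
$$|\ln(w_k/\tilde w_k)|\le2\varepsilon,\qquad|\ln(w_k/q_k)|\le12\varepsilon,\qquad|\tilde h_k-h_k|\le\varepsilon h_k.\tag{6}$$

**Lemma A.4.** On $\mathbb G$, every block of every agent is regular.

*Proof.* We use induction over the blocks of all agents, ordered by starting round. First blocks are regular by the initialization. Consider block $k\ge2$ of $v$.

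*(R1).* Let $\Delta_t(a)=L_t(a)-\min_{a'}L_t(a')$, which changes by at most one per round. Suppose agent $u$ deleted $a$ from level $j$ in its block $i$, and that this block started no later than round $(k-2)b$. That block is regular. The deletion rule and (6), applied to $u$, give
$$h^u_i(a)-\min_{a'}h^u_i(a')>32\iota\Gamma2^j.$$
So $\Delta_t(a)>32\iota\Gamma2^j$ for some $t\le(k-2)b$.

On the other hand, $t$ is within $b$ of $(k'-2)b$ for some $2\le k'\le k-1$. By (R5) for block $k'$ of $v$,
$$\Delta_t(a)\le h_{k'}(a)+b\le32\iota\sigma_k(a).$$
Hence $j<j_k(a)$. Together with (G3), this proves (R1).

*(R2).* By (R1) and Lemma A.1, the conditional means in (G1) at level $j_k(a)$ sum to within $T\beta$ of $L_{(k-2)b}(a)$. This gives the first bound. The second follows from (G2), the bounds on $\ln(1-x)$, and $4T/\tau^2\le\varepsilon/2$. This argument works for any temperature of at least $\tau$, so it also applies to $w^+_{k-1}(a)$ with temperature $\sigma_{k-1}(a)$.

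*(R3).* If $a$ was promoted, then (R2) for block $k-1$ and (3) give $h_k(a)\ge29\iota\sigma_{k-1}(a)$. Both weights are then at most $e^{2+\varepsilon-14.5\iota}\le\beta$.

*(R4).* By (4), $|\ln W^+_{k-1}-\ln W_{k-1}|\le16b/\tau\le\varepsilon/2$. If $\ln W_{k-1}>7\varepsilon$, then (6) gives $c_{k-1}=-8b$, so $\zeta_{k-2}\le0$ and no weight increases. If $\ln W_{k-1}<-7\varepsilon$, then $c_{k-1}=8b$, so $\zeta_{k-2}\ge0$ and no weight decreases. Therefore
$$|\ln W_{k-1}^+|\le\max\{|\ln W_{k-1}|,\,7.5\varepsilon\}.$$
By (R3), $|W_k-W^+_{k-1}|\le K\beta$, which changes the logarithm by at most $2K\beta$.

*(R5).* The lower bound follows from (R2) and $w_k(a)\le e^{8\varepsilon}$. For the upper bound there are three cases.

- If $\tilde h_{k-1}(a)<30\iota\sigma_{k-1}(a)$, use (R2) for block $k-1$ and (3).
- If $a$ was promoted, its temperature doubled while its height grew by at most $9b$.
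- Otherwise $j_k(a)=J$, and (3) gives $h_k(a)\le\tau(2+\ln K)+9T\le3\iota\Gamma2^J$. ∎

### A.2 Proof of the Main Theorem

The last two blocks cost at most $2b$. We may therefore assume $M\ge3$, so that $b\le T$, and consider only blocks $k\le M-2$.

Let $\mathbb E_k$ condition on all randomness of all agents in rounds up to $(k-1)b$. This excludes the pair drawn in block $k$. The quantities $w_{k+1}$, $\sigma_{k+1}$ and $c_{k+1}$ are determined by these rounds, even though $v$ has not yet heard all of the relevant reports.

Let $\chi_k$ indicate that blocks $1,\dots,k+1$ of $v$ are regular. It is determined by the same rounds, and it is $\mathcal P$-measurable. It is nonincreasing in $k$ and equals one on $\mathbb G$.

Let $\mathrm{Loss}_k$ be the loss of $v$ in block $k$. Define
$$\bar D_k=\langle q_k,D_k\rangle,\qquad g_k=D_k-\bar D_k\mathbf 1,\qquad V_k=\langle q_k,g_k^2\rangle,\qquad Q_k=\langle w_{k+1},\zeta_k^2\rangle,$$
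where squares are coordinatewise, and
$$\mathrm{Pot}_k=\nu_k+\langle z_k,D_k-\nu_k\mathbf 1\rangle-\sum_a\sigma_{k+1}(a)\big(w^+_{k+1}(a)-w_{k+1}(a)\big).$$
Lemma A.5 gives
$$\begin{aligned}\mathbb E_k\mathrm{Loss}_k\le{}&\mathbb E_k\mathrm{Pot}_k+\underbrace{\langle\bar w_k-w_k,g_k\rangle}_{\mathrm{Bias}_k}+\underbrace{\langle w_k-w_{k+1},g_k\rangle}_{\mathrm{Drift}_k}\\&+\underbrace{\bar D_k+\langle z_k+w_{k+1},g_k\rangle-\mathbb E_k\mathrm{Pot}_k}_{\mathrm{Stab}_k}-\frac{V_k}{128b}+1.\end{aligned}\tag{7}$$

Multiply (7) by $\chi_k$, take expectations and sum over $k$. The quantities $\chi_k$, $w_k$ and $g_k$ are $\mathcal P$-measurable, so Lemma A.6 gives $\mathbb E[\chi_k\mathrm{Bias}_k]\le b/T\le1$.

Next, $Q_0=0$ and $\chi_k\le\chi_{k-1}$, so $\sum_k\mathbb E[\chi_kQ_{k-1}]\le\sum_k\mathbb E[\chi_kQ_k]$. By Lemma A.7, the drift, stability and variance terms of (7) then contribute at most
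$$\sum_k\mathbb E\Big[\chi_k\Big(O\Big(\frac{V_k+b|c_{k+1}|+b}{\tau}\Big)-\frac{V_k}{128b}-\varepsilon|c_{k+1}|+1\Big)\Big]\le2M,$$
because $\tau\ge C_1b$.

By (4) and (R4), $|\mathrm{Pot}_k|=O(b)$ when $\chi_k=1$. Also $\mathrm{Loss}_k\le b$. We can therefore drop $\chi_k$ from the losses, and replace it by $\mathbb I_{\mathbb G}$ in the potential terms, at a total cost of $O(T\beta)$. Lemma A.8 now gives
$$\mathbb E\sum_t\ell_t(a_t^v)\le\mathbb E\Big[\mathbb I_{\mathbb G}\sum_k\mathrm{Pot}_k\Big]+O(M+b)\le L^\star+O(\iota\tau+M+b).$$
Since $M\le\sqrt T+1$ and $b\le\tau=O(\iota^8\rho_v)$, Theorem 4.1 follows. ∎

### A.3 Bound on the Loss of a Block

**Lemma A.5.** $\mathbb E_k\mathrm{Loss}_k\le\bar D_k+\langle z_k+\bar w_k,g_k\rangle-V_k/(128b)+1$.

*Proof.* Let $\delta_t=\ell_t(P)-\ell_t(P')$. Given the pair, the value of $\Lambda-\Lambda'$ before round $t$ has mean $\sum_{s<t}\delta_s$, where sums run over the block. Averaging over the two kinds of round gives
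$$\mathbb E_k\mathrm{Loss}_k=\bar D_k+\langle z_k+\bar w_k,g_k\rangle-\frac1{128b}\,\mathbb E_k\sum_{s<t}\delta_s\delta_t.$$
We have $2\sum_{s<t}\delta_s\delta_t\ge(D_k(P)-D_k(P'))^2-b$, and the right side has mean $2V_k-b$. ∎

### A.4 Bound on the Bias of the Main Weights (Bias in (7))

**Lemma A.6.** If block $k$ is regular, then $\|\mathbb E[\bar w_k\mid\mathcal P]-w_k\|_1\le1/T$.

*Proof.* Condition on $\mathcal P$ throughout. Fix $a$, and write $j=j_k(a)$, $\sigma=\sigma_k(a)=C_1\iota H_j$ and $\hat\ell_s=\hat\ell^{\,j}_{k,s}(a)$.

The $\hat\ell_s$ are independent. By (R1) and Lemma A.1, their means $\bar\ell_s$ are within $2\beta$ of $2\xi_s\ell_s(a)$. Hence
$$|\mathbb E\hat w_k(a)-w_k(a)|\le T\beta\,w_k(a).$$

The ratio $\hat w_k(a)/\mathbb E\hat w_k(a)$ is the final value of the martingale
$$\Pi_t=\prod_{s\le t}\Big(1-\frac{\hat\ell_s-\bar\ell_s}{\sigma-\bar\ell_s}\Big).$$
By Lemma A.2, its second moment is at most $\exp(O(H_j^2/\sigma^2))\le2$.

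Stop $\Pi$ when it first leaves $[1-\varepsilon/2,1+\varepsilon/2]$. Each increment of the stopped process is a sum of centered terms from Lemma A.2, times a predictable factor of absolute value at most $4/\sigma$. By Freedman's inequality, with probability at least $1-\beta/K$ the stopped value is within $O(\iota H_j/\sigma)\le\varepsilon/2$ of one. In that case the process never left the interval.

By (6) and a union bound, with probability at least $1-\beta$ we have $|\ln(\hat w_k/q_k)|\le13\varepsilon$ in every coordinate, and so $\bar w_k=\hat w_k$. Cauchy–Schwarz gives
$$\mathbb E\|\bar w_k-\hat w_k\|_1\le\beta+\sqrt{2\beta}\sum_a\mathbb E\hat w_k(a)\le3\sqrt\beta.$$
Finally, $2T\beta+3\sqrt\beta\le1/T$. ∎

### A.5 Bound on Stability and Drift (Stab and Drift in (7))

**Lemma A.7.** If $\chi_k=1$, then
$$\mathrm{Stab}_k\le\frac{\mathbb E_kQ_k}\tau-\varepsilon|c_{k+1}|,\qquad\mathrm{Drift}_k\le\frac{Q_{k-1}+2V_k}\tau+1,\qquad\mathbb E_kQ_k=O(V_k+b|c_{k+1}|+b).$$

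*Proof.* **Stability.** By (4) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\sum_a\sigma_{k+1}(a)\big(w^+_{k+1}(a)-w_{k+1}(a)\big)\le\langle w_{k+1},\nu_k\mathbf 1-D_k^\xi\rangle+Q_k/\tau.$$
We have $\mathbb E_k\nu_k=\bar D_k+c_{k+1}$ and $\mathbb E_kD^\xi_k=D_k$. Substituting in the definition of $\mathrm{Pot}_k$ gives
$$\mathrm{Stab}_k\le\mathbb E_kQ_k/\tau-(1-X_k-W_{k+1})\,c_{k+1}.$$
By (6), $c_{k+1}>0$ implies $W_{k+1}<e^{-3\varepsilon}$, and $c_{k+1}<0$ implies $W_{k+1}>e^{3\varepsilon}$. Since $0\le X_k\le\varepsilon$, in both cases $(1-X_k-W_{k+1})c_{k+1}\ge\varepsilon|c_{k+1}|$.

**Drift.** By (4) and (R3),
$$|w_{k+1}(a)-w_k(a)|\le2w_k(a)|\zeta_{k-1}(a)|/\tau+\beta.$$
Multiply by $|g_k(a)|$ and sum over $a$. The claim follows from $2|\zeta g|\le\zeta^2+g^2$, $w_k\le2q_k$ and $K\beta b\le1$.

**Second moment.** Up to an error of at most one,
$$\zeta_k(a)=(\Lambda_k-\bar D_k)+c_{k+1}-g_k(a)-\big(D^\xi_k(a)-D_k(a)\big).$$
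Given the pair, $\Lambda_k$ has mean $D_k(P)$ and variance at most $8b$. So $\mathbb E_k(\Lambda_k-\bar D_k)^2\le V_k+8b$. The last term has variance at most $b$. Thus
$$\mathbb E_k\zeta_k(a)^2=O\big(V_k+b+c_{k+1}^2+g_k(a)^2\big).$$
Now sum against $w_{k+1}\le2q_k+\beta$, and use $|c_{k+1}|\le8b$. ∎

### A.6 Bound on the Potential (Pot in (7))

**Lemma A.8.** On $\mathbb G$, $\sum_{k=1}^{M-2}\mathrm{Pot}_k\le L^\star+(2\iota+3)\tau$.

*Proof.* Let $\sigma_*=\min_a\sigma_M(a)\ge\tau$. We bound the three parts of $\mathrm{Pot}_k$ separately.

**Offset.** By (R5), $\mu_M\le L_{(M-2)b}(a)-\sigma_*$ for every $a$. Since $\mu_2=\mu_1\ge-2\iota\tau$,
$$\sum_k\nu_k=\mu_M-\mu_2\le L^\star-\sigma_*+2\iota\tau.\tag{8}$$

**Exploration.** Fix $j$ and $a$, and let $n\le M-2$ be the last block in which $a\in S^j$. The sequence $z_k^j(a)$ is nondecreasing up to $n$ and zero afterwards. Heights are nonnegative, so (3) and summation by parts give
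$$\sum_kz_k^j(a)\big(D_k(a)-\nu_k\big)\le z_n^j(a)\,h_{n+2}(a).$$
Action $a$ was not deleted in block $n$, so (6) gives $h_n(a)\le3\min_{a'}h_n(a')+65\iota\Gamma2^j$. Temperatures never decrease, so (R5) gives $\min_{a'}h_n(a')\le31\iota\sigma_*$. Using (3) again,
$$h_{n+2}(a)\le94\iota\sigma_*+65\iota\Gamma2^j.$$
Sum over $a$ using Lemma 3.1. Then sum over $j$ using $\omega^v_j\le\alpha$ and $\omega_j^v\Gamma2^j\le\alpha\tau$. This yields
$$\sum_k\langle z_k,D_k-\nu_k\mathbf 1\rangle\le2\iota\cdot100\iota^4\alpha\,(94\iota\sigma_*+65\iota\tau)\le\sigma_*+\tau.\tag{9}$$

**Weights.** Let $\Phi_k=\sum_a\sigma_k(a)w_k(a)\ge0$, so $\Phi_2=\tau$. The last part of $\mathrm{Pot}_k$ equals $\Phi_{k+1}-\Phi_{k+2}$, apart from promotions. By (R3), a promotion to level $j$ adds at most $\beta\Gamma2^j$. Each action reaches each level at most once, so the total is at most
$$\Phi_2+K\beta\Gamma2^{J+1}\le2\tau.\tag{10}$$

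Adding (8), (9) and (10) cancels $\sigma_*$ and proves the lemma. ∎

### A.7 Auxiliary lemmas

*Proof of Lemma 3.1.* The entropy has infinite slope at zero, so $x=x_S$ is positive on $S$. First-order optimality says that
$$\frac\iota m\,a^\top\Sigma(x)^{-1}a-\ln x(a)$$
is constant on $S$. Its average under $x$ is at most $\iota+\ln K\le2\iota$. Since $\ln x(a)\le0$, we get $a^\top\Sigma(x)^{-1}a\le2m$ on $S$. The first claim follows because $\Sigma(y_k)\succeq\Sigma(x_{S_k})$.

Let $S'\subseteq S$ be nonempty. Optimality of $x_S$ and concavity of $\ln\det$ give
$$F(x_S)-F(x_{S'})\ge\mathrm{KL}(x_{S'}\|x_S)\ge\|\sqrt{x_{S'}}-\sqrt{x_S}\|_2^2.\tag{11}$$
For every distribution $x$ we have $\lambda\Sigma_0\preceq\Sigma(x)\preceq(\lambda+K)\Sigma_0$. So $F$ varies by at most $\iota\ln(1+K/\lambda)+\ln K\le23\iota^2$.

We finish with the dyadic argument of Rademacher and Menshov. The sequence contains at most $K$ distinct nonempty sets. List the vectors $\sqrt{x_S}$ in order as $f_0,\dots,f_{2^n}$, where $n=\lceil\log_2K\rceil$, repeating the last one as needed. Each $f_i$ equals $f_0$ plus at most one dyadic increment from each of $n+1$ scales. Therefore
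$$\max_if_i(a)^2\le(n+2)\Big(f_0(a)^2+\sum_{[i,i']\text{ dyadic}}\big(f_{i'}(a)-f_i(a)\big)^2\Big).$$
Sum over $a$. By (11), each scale telescopes to at most $23\iota^2$. Since $n+2\le2\iota$, the total is at most $23(n+2)^2\iota^2\le100\iota^4$. ∎

*Proof of Lemma 3.2.* Let $t=\lfloor r/(J+1)\rfloor$, so $t\ge2\bar\rho_v$ and $t\ge r/(2(J+1))$. Start at $v$. While the radius-$t$ ball of the current agent contains an agent with smaller $\bar\rho$, move to that agent. Each move at least halves $\bar\rho$, so the walk ends within $J$ moves at some agent $v'$.

By the triangle inequality, $B_{v'}(t)\subseteq B_v(r)$. Every $u\in B_{v'}(t)$ has $\min\{\bar\rho_u,\bar\rho_v\}\ge\bar\rho_{v'}$. Since $\rho_{v'}<t\le T$, definition (1) forces $n_{v'}(t)\ge mt/\bar\rho_{v'}^2$. The sum is therefore at least $mt/\bar\rho_{v'}\ge mr/b_v$. ∎

## B Proof of the Lower Bound

The Kiefer–Wolfowitz theorem [14] gives a distribution $\pi$ on $\mathcal A$ whose second-moment matrix $G$ satisfies $a^\top G^{-1}a\le m$ for all $a\in\mathcal A$, with equality on the support of $\pi$. After a linear change of coordinates, we may assume that $\|a\|\le1$ on $\mathcal A$, that $\|a\|=1$ on the support of $\pi$, and that $\sum_a\pi(a)aa^\top=I/m$.

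**The instance.** Fix $t\le T$ and put
$$n=\min\{n_v(t),m\},\qquad\eta=\frac1{8\sqrt\iota},\qquad\delta=\frac\eta{10}\min\Big\{1,\sqrt{\frac m{nt}}\Big\}.$$
Draw $a^\star\sim\pi$. For $s\le t$, let $\theta_s=\gamma_s-\delta a^\star$ with independent $\gamma_s\sim\mathcal N(0,\eta^2I)$. For $s>t$, let $\theta_s=0$. For now we allow losses outside $[-1,1]$, and extend the algorithm to them arbitrarily.

**Information.** Consider the observations made at the pairs $(u,s)$ with $s+d(u,v)<t$. By the triangle inequality, the action at any such pair depends only on earlier observations in this set and on the random seeds. These data also determine the first $t$ actions of $v$. Let $\mathbb P_{a^\star}$ be their law, and let $\mathbb P_0$ be their law when $\delta=0$.

In round $s$, these observations reveal the orthogonal projection $\Pi_s\theta_s$ onto the span of the actions played, which has dimension at most $n$. Under $\mathbb P_0$, the projection $\Pi_s$ does not depend on $a^\star$. The chain rule gives
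$$\mathbb E_{a^\star}\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^\star})=\frac{\delta^2}{2\eta^2}\sum_{s<t}\mathbb E_0\mathbb E_{a^\star}\|\Pi_sa^\star\|^2\le\frac{\delta^2nt}{2\eta^2m}\le\frac1{200}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/20$.

**Regret.** Let $f=\frac1t\sum_{s\le t}\langle a^v_s,a^\star\rangle\in[-1,1]$. Under $\mathbb P_0$, its mean over $a^\star$ is at most $1/\sqrt m$. In the actual instance its mean is therefore at most $1/\sqrt2+1/10<0.81$. Since $a^v_s$ is independent of $\gamma_s$, the regret against $a^\star$, namely $Z=\sum_{s\le t}\langle a_s^v-a^\star,\theta_s\rangle$, satisfies
$$\mathbb EZ=\delta t\,(1-\mathbb Ef)\ge0.19\,\delta t.$$

**Bounded losses.** A loss leaves $[-1,1]$ only if $|\langle a,\gamma_s\rangle|>1/2$ for some $a$ and $s$. This has probability at most $2KTe^{-8\iota}\le e^{-7\iota}$. Since $\mathbb EZ^2\le4t^2m$, this event contributes at most $e^{-2\iota}\le0.09\,\delta t$ to $\mathbb EZ$. So some admissible loss sequence has
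$$R_v\ge\frac{\delta t}{10}=\frac{\min\{t,\sqrt{mt/n}\}}{800\sqrt\iota}.$$
Taking $t=T$ and using $n\le m$ gives the term $\sqrt T$ in (1). Using $n\le n_v(t)$ and maximizing over $t$ gives the other term. ∎
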